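# When Does Censoring Make Dynamic Pricing Harder?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $n$ perishable products for $T$ periods. An adversary sets the inventories, and the seller sees only sales. The demand curve of each period is a random $m$-smooth function with an unknown law. For Lipschitz demand CDFs, we show that the minimax regret is $\tilde\Theta(T^{\max\{\frac{m+n}{2m+n},\frac{n}{n+2}\}})$, and that it becomes $\tilde\Theta(T^{\max\{\frac{m+n}{2m+n},\frac{n-1}{n+1}\}})$ when lost sales are revealed. Censoring therefore raises the regret exponent exactly when $\frac1m+\frac1n<\frac12$. With one or two products it never does, even for arbitrary noise. With three products and linear demand with random coefficients, it raises the regret from $\sqrt T$ to $T^{3/5}$.

## 1 Introduction

A seller who runs out of stock learns only that demand was at least as large as the stock. Xu, Wang, Chen and Wang [1] asked what this loss of information costs when the seller cannot control the stock. They obtained $\tilde O(\sqrt T)$ regret for one product with linear demand and additive noise, and read this as evidence that censoring adds little to the difficulty of pricing.

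In their model, all randomness is a vertical shift of one fixed line. Zhang, Wang and Luo [2] removed this structure and found the rate $T^{2/3}$, but their lower bound holds even without censoring. Neither result determines the cost of censoring in markets such as the following.

**Example 1 (Fish Market).** A stall sells whatever the morning boat brings. Demand is a smooth but nonlinear function of price. Both the size of the crowd and its price sensitivity change from day to day.

**Example 2 (Ferry Seats).** An operator sells three classes of seats, whose numbers depend on the vessel assigned that day. Each fare affects the demand for the other classes, by an amount that depends on who is travelling.

These markets have two features that the additive linear model omits:

1. The shape of the demand curve is random, as well as its level.
2. The demand for a product may depend on several prices.

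### 1.1 Problem Overview

Write $c_\gamma(u):=\min\{\gamma,u^+\}$. We study the following protocol.

> For $t=1,\dots,T$:
> 1. An adversary, who may use the past, reveals inventories $\gamma_t\in[0,1]^n$.
> 2. The seller posts prices $p_t\in[0,1]^n$.
> 3. A demand function $d_t:[0,1]^n\to\mathbb R^n$ is drawn from a fixed unknown law, independently of everything so far.
> 4. The seller observes the sales $D_{t,i}=c_{\gamma_{t,i}}(d_{t,i}(p_t))$ and earns $\sum_i p_{t,i}D_{t,i}$. Leftovers are discarded.

**The cost of censoring.** We compare this seller with one who has the same revenue function but also sees lost sales, that is, who observes every $d_{t,i}(p_t)^+$. Any gap between their minimax regrets is due to the missing observations alone.

### 1.2 Summary of Contributions

We assume that each realized demand function has $m$ bounded derivatives. Let $\rho:=\frac{m+n}{2m+n}$, with $\rho=\frac12$ for analytic demand ($m=\infty$). We prove the following minimax rates, up to logarithmic factors.

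| Demand | Sales only | Lost sales observed |
|---|---|---|
| Any $n$ and $m$, Lipschitz CDF | $T^{\max\{\rho,\,n/(n+2)\}}$ | $T^{\max\{\rho,\,(n-1)/(n+1)\}}$ |
| $n\le2$, any $m$, arbitrary noise | $T^\rho$ | $T^\rho$ |
| $n=3$, random affine, Lipschitz CDF | $T^{3/5}$ | $\sqrt T$ |

There are three obstacles.

1. Smooth demand does not give equally smooth revenue, because $c_\gamma$ has two kinks.
2. There is no common noise distribution through which different prices can share data.
3. Every period may bring a new revenue function, and a larger inventory exposes demand levels that were hidden before.

Our algorithm writes $c_\gamma$ as a sum of smooth pieces at dyadic scales and learns the mean of each piece separately. A finer piece needs more parameters, but its variance is smaller. The two effects cancel exactly at $n=2$. For $n\ge3$, a slowly rising inventory makes the seller pay for the imbalance.

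**Novelty.** To our knowledge, this is the first polynomial separation between censored and uncensored feedback for pricing with adversarial inventory. For one product, the second row settles the regret exponent for the extensions to nonlinear demand, unbounded noise with dual censoring, and non-Lipschitz noise posed in [1]. In particular, the exponent $\frac{m+1}{2m+1}$, conjectured there as a lower bound, is attainable.

### 1.3 Paper Structure

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithm, and Section 5 gives the upper and lower bounds. Sections 6 and 7 discuss limitations and conclude. The appendix contains the remaining proofs.

## 2 Related Works

**Data-driven dynamic pricing.** Kleinberg and Leighton [3] proved pricing lower bounds by hiding a small bump in a flat revenue curve, a device we also use. Without inventories, the optimal regret for $m$-smooth revenue is $\tilde\Theta(T^\rho)$; see [4] for one price and [5] for several. We borrow optimistic local polynomial regression from these two works. Their guarantees do not apply here, because our revenue functions change over time and need not be $m$-smooth.

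**Pricing with censored demand.** The closest works are [1] and [2], both for one product. The analysis in [1] needs bounded noise with a Lipschitz CDF, and a price at which demand is never censored. The only assumption in [2] is that expected sales are monotone in price. That class is incomparable with ours, and on smooth demand with $m\ge2$ we improve its $T^{2/3}$ guarantee. The algorithm of [2] shares estimates of tail probabilities across inventories, and our decomposition can be seen as a smooth multiscale counterpart. In [6, 7] the seller chooses the inventory and can use it to uncover demand. A lower bound with exponent $\frac{m+1}{2m+1}$ for that setting appears in [7].

**Related techniques.** Telescoping over levels of shrinking variance is the idea behind multilevel Monte Carlo [8]. Our confidence bounds follow the linear bandit analysis of [9], with a Bernstein-type refinement in the spirit of [10]. That monotonically ordered contexts can defeat one-sided feedback is known from first-price auctions and cross-learning [11, 12]. Our hard instances use the Radon-transform view of random coefficients [13].

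## 3 Problem Setup

Let $d=(d_1,\dots,d_n)$ denote a generic draw of the demand function. Fix $L\ge1$ and $m\in\{1,2,\dots\}\cup\{\infty\}$.

**Assumption 1 (Smooth Demand).** Almost surely, each $d_i$ is $C^m$, and its directional derivatives satisfy
$$|\partial_e^j d_i(p)|\le L^j j!$$
for all $p$, all $\|e\|_\infty\le1$ and all integers $1\le j\le m$.

This covers $\lambda(p)+N$ for smooth $\lambda$ and any noise $N$, including noise with atoms or without a mean. It also covers bounded multiplicative noise. With $m=\infty$, it covers linear, exponential and logit curves with bounded random parameters, and hence the model of [1] after rescaling.

### 3.1 Definitions

**Definition 1 (Revenue and Regret).** Let $r_t(p):=\sum_i p_i\,\mathbb E[c_{\gamma_{t,i}}(d_i(p))]$, where the expectation is over $d$ only. Define
$$\mathrm{Regret}:=\sum_{t=1}^T\Big(\max_p r_t(p)-r_t(p_t)\Big).$$

**Definition 2 (Minimax Regret).** $\mathcal R^{\rm cen}_T$ is the smallest expected regret that a policy seeing only sales can guarantee against all adversaries and all laws satisfying Assumptions 1 and 2. $\mathcal R_T^{\rm obs}$ is the same quantity when lost sales are observed.

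### 3.2 Assumptions

Some of our results use the noise condition of [1].

**Assumption 2 (Lipschitz CDF).** $\Pr[d_i(p)\in I]\le L|I|$ for every $i$, every $p$ and every interval $I$.

The seller knows $n,m,L$ and $T\ge4$. We treat $n,m,L$ as constants. A tilde hides powers of $\log(T/\delta)$, where $\delta$ is the failure probability.

## 4 Algorithm Design

Our algorithm, **Probe-UCB**, handles three cases.

| Case | Feedback | Assumptions | $\alpha$ | $\nu$ |
|---|---|---|---|---|
| (a) | sales only | 1 and 2 | $1$ | $(n+2)/2$ |
| (b) | sales only | 1 | $0$ | $n$ |
| (c) | lost sales observed | 1 and 2 | $1$ | $(n+1)/2$ |

In every case, $\Pr[d_i(p)\in I]\le L|I|^\alpha$. Set
$$k:=\min\{m,\lceil\log T\rceil\},\qquad \Delta:=\max\{T^{-\frac{k}{2k+n}},T^{-\frac1\nu}\},\qquad s_0:=\Delta^{\frac1{1+\alpha}},$$
and $\iota:=C_1k^n\log(T/\delta)$. Here $C_1$, and $C_2$ below, are sufficiently large constants depending on $n$ and $L$.

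> **Algorithm 1: Probe-UCB.** For $t=1,\dots,T$:
> 1. Round each $\gamma_{t,i}$ down to a multiple of $1/T$ and build its probes (Section 4.2).
> 2. For each probe $\psi$, compute an estimate $\hat\mu_\psi(\cdot)$ and a width $w_\psi(\cdot)$ (Section 4.3).
> 3. Post a price in $\{0,\frac1T,\dots,1\}^n$ that maximizes
> $$U_t(p):=\sum_{i=1}^n p_i\Big[\sum_{\psi\text{ base or floor}}(\hat\mu_\psi+w_\psi)(p)-\sum_{\psi\text{ ceiling}}(\hat\mu_\psi-w_\psi)^+(p)\Big],$$
> where the inner sums run over the probes of product $i$.
> 4. Store the price, the feedback and the labels of the probes.

### 4.1 Algorithm Design Overview

A *probe* is a smooth function of demand whose value can be read from the feedback. The base probe is a blurred copy of $c_\gamma$. Floor probes restore the kink at $0$ one scale at a time, and ceiling probes restore the kink at $\gamma$. The algorithm never estimates a demand curve. For fixed $n$, it runs in time polynomial in $T$.

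Rounding changes the regret by at most $n$, so from now on all inventories are multiples of $1/T$.

### 4.2 Decomposing Sales into Observable Probes

Let $\chi$ be the CDF of $1+\frac1{k+1}\sum_{j=0}^kX_j$, where the $X_j$ are independent and uniform on $[0,1]$. Thus $\chi$ is $C^k$, equals $0$ below $1$, and equals $1$ above $2$. For a dyadic scale $s\in\{1,\frac12,\frac14,\dots\}$, define
$$\varrho_s(x):=x\,\chi(x/s),\qquad \omega_s:=\varrho_s-\varrho_{2s}.$$
Then $0\le\omega_s\le4s$, and $\omega_s$ vanishes outside $(s,4s)$.

An inventory $\gamma>0$ has one base probe, of scale $S$. It also has a floor probe and a ceiling probe for each dyadic $s$ with $s_0\le s<S$. Zero inventory has no probes.

| | Cases (a), (b) | Case (c) |
|---|---|---|
| $S$ | largest dyadic scale $\le\gamma/3$ | $1$ |
| base | $\varrho_S(u)-\varrho_S(\gamma-u)+\gamma-u$ | $\varrho_1(u)-\varrho_1(u-\gamma)$ |
| floor | $\omega_s(u)$ | $\omega_s(u)$ |
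| ceiling | $\omega_s(\gamma-u)$ | $\omega_s(u-\gamma)$ |

A floor or ceiling probe has the form $\omega_s(x(u))$. We call $u$ a *hit* for it if $s/2<x(u)<5s$.

The *label* of a probe consists of its product, its type, its scale $s$ and its *band*. The band is $\lfloor2\gamma/s\rfloor$ for base and ceiling probes in cases (a) and (b), and is $0$ otherwise. For a probe of product $i$, write $\mu_\psi(p):=\mathbb E[\psi(d_i(p))]$.

### 4.3 Optimistic Estimates of the Probes

For a scale $s$, put $\bar s:=\max\{s,s_0\}$. Partition $[0,1]^n$ into $M_s=h_s^{-n}$ cubic *cells* of side $h_s$, where
$$1/h_s:=\Big\lceil \frac{8kL}{\bar s}\Big(\frac{\bar s}{s_0}\Big)^{(1+\alpha)/k}\Big\rceil.\tag{1}$$
Rescale each cell to $[-1,1]^n$. Let $\phi(p)\in\mathbb R^{k^n}$ list the products of Chebyshev polynomials of degree less than $k$ in each coordinate, divided by $k^{n/2}$. Then $\|\phi(p)\|\le1$.

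Fix a probe $\psi$ of product $i$ and scale $s$, and a price $p$. We use the $N$ earlier periods $\tau$ that had a probe with the same label and a price in the same cell as $p$. Let $Y_\tau$ be $\psi$ applied to the feedback on product $i$ in period $\tau$.

For a base probe, or if $N=0$, set $\hat q:=1$. Otherwise let $H$ be the number of these feedback values that are hits, and set $\hat q:=\min\{1,2(H+\iota)/N\}$. Finally, define
$$V:=\sum_\tau\phi(p_\tau)\phi(p_\tau)^\top,\qquad W:=V+I/\hat q,\qquad \hat\mu_\psi(p):=\phi(p)^\top W^{-1}\sum_\tau\phi(p_\tau)Y_\tau,$$
$$w_\psi(p):=C_2\iota\Big[\big(s\sqrt{\hat q}+\Delta\sqrt N\big)\|\phi(p)\|_{W^{-1}}+\Delta\Big].$$

**Technical Highlights.** A ceiling probe stays at distance $s$ from the stockout level, so a slightly smaller inventory still reveals it. There are about $1/s$ bands, but they share one unit of demand probability, so their variances add up to $O(s^2)$. Scale $s$ then costs about $s\sqrt{TM_s}$. For analytic demand this is $\sqrt{Ts^{2-n}}$, which explains the threshold at $n=2$.

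## 5 Regret Analysis

Our main result is the following.

**Theorem 1 (Cost of Censoring).** For all $n$, $m$ and $L\ge41$,
$$\mathcal R_T^{\rm cen}=\tilde\Theta\big(T^{\max\{\rho,\frac n{n+2}\}}\big),\qquad \mathcal R_T^{\rm obs}=\tilde\Theta\big(T^{\max\{\rho,\frac{n-1}{n+1}\}}\big).$$
The two exponents differ if and only if $\frac1m+\frac1n<\frac12$.

The rates follow from Theorem 2, with $\delta=1/T$, and Theorem 3. Since $\frac{n-1}{n+1}<\frac n{n+2}$, the exponents differ exactly when $\frac n{n+2}>\rho$. This rearranges to the stated condition.

**Theorem 2 (Upper Bounds).** Against any adversary, with probability at least $1-\delta$, Probe-UCB has regret $\tilde O(T^\rho+T^{1-1/\nu})$. The exponent $1-1/\nu$ equals $\frac n{n+2}$, $1-\frac1n$ and $\frac{n-1}{n+1}$ in cases (a), (b) and (c). In particular, for $n\le2$ the regret is $\tilde O(T^\rho)$ under Assumption 1 alone.

*Proof.* The argument has three parts:

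1. The probes are observable, and they add up to the sales function.
2. Their means are locally close to polynomials, so the widths are valid.
3. The widths have a small sum at every scale.

The four lemmas below are proved in the appendix.

**Lemma 1 (Probes).**

1. For the probes of product $i$ with inventory $\gamma$, and for every $p$,
$$\Big|\mathbb E[c_\gamma(d_i(p))]-\sum_{\rm base,\,floor}\mu_\psi(p)+\sum_{\rm ceiling}\mu_\psi(p)\Big|\le32L\Delta.$$
2. A probe of scale $s$ satisfies $|\psi^{(j)}|\le8s(4k/s)^j$ for $0\le j\le k$. Its derivatives of positive order vanish outside an interval of length $4s$.
3. In Section 4.3, $Y_\tau=\psi(d_{\tau,i}(p_\tau))$. The feedback is a hit if and only if $d_{\tau,i}(p_\tau)$ is a hit.

**Lemma 2 (Local Approximation).** For every probe $\psi$ and every cell $Q$ of its scale, there is a vector $\theta$ with
$$\sup_Q|\mu_\psi-\langle\theta,\phi\rangle|\le32L\Delta,\qquad\|\theta\|\le(2k)^{n/2}\big(\sup_Q|\mu_\psi|+32L\Delta\big).$$

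The reason is that $\psi\circ d_i$ is smooth for every realization of $d_i$, and averaging preserves smoothness.

For a floor or ceiling probe and a cell with center $z$, let $q^+:=\Pr[0<x(d_i(z))<6s]$. For a base probe, let $q^+:=1$.

**Lemma 3 (Confidence).** With probability at least $1-\delta$, for all periods, probes and prices,
$$|\hat\mu_\psi(p)-\mu_\psi(p)|\le w_\psi(p),\qquad \hat q\le4q^++\frac{8\iota}{N+1}.$$

We work on this event. Let $e_t(\psi):=2w_\psi(p_t)$ for base and floor probes, and $e_t(\psi):=\min\{2w_\psi(p_t),\mu_\psi(p_t)\}$ for ceiling probes.

**Lemma 4 (Cost of One Scale).** The sum of $e_t(\psi)$ over all periods and all probes of scale $s$ is
$$\tilde O\big(\sqrt{Ts^\kappa M_s}+sM_s+T\Delta\big),$$
where $\kappa=2$ in cases (a) and (b), and $\kappa=3$ in case (c).

Ceiling probes have nonnegative means. Hence Lemmas 1 and 3 give
$$r_t(p)\le U_t(p)+32nL\Delta\ \text{ for all }p,\qquad U_t(p_t)\le r_t(p_t)+32nL\Delta+\sum_\psi e_t(\psi).$$
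The function $r_t$ is $n(L+1)$-Lipschitz in $\|\cdot\|_\infty$, so the price grid costs $O(1)$ in total. Every scale is at least $1/(6T)$, so there are $O(\log T)$ scales. Therefore
$$\mathrm{Regret}=\tilde O\Big(T\Delta+\max_s\big(\sqrt{Ts^\kappa M_s}+sM_s\big)\Big).$$

For $s<s_0$ we have $M_s=M_{s_0}$, so these scales cost no more than $s_0$. On $[s_0,1]$, equation (1) gives $M_s=\tilde O(s^{-n}(s/s_0)^{(1+\alpha)n/k})$. Both terms are then bounded by powers of $s$, so it suffices to check the two endpoints.

- At $s=1$ they are $\sqrt{T\Delta^{-n/k}}$ and $\Delta^{-n/k}$. Both are at most $T\Delta$, because $T\ge\Delta^{-2-n/k}$.
- At $s=s_0$ they are $\sqrt{Ts_0^{\kappa-n}}$ and $s_0^{1-n}$. In all three cases, $s_0^{\kappa-n}=\Delta^{2-\nu}$ and $s_0^{1-n}\le\Delta^{1-\nu}$. Both terms are at most $T\Delta$, because $T\ge\Delta^{-\nu}$.

The regret is thus $\tilde O(T\Delta)=\tilde O(T^{\frac{k+n}{2k+n}}+T^{1-1/\nu})$. If $k=m$, the first term is $T^\rho$. Otherwise $k\ge\log T$, and the first term is at most $e^{n/4}\sqrt T$. ∎

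**Theorem 3 (Lower Bounds).** Let $L\ge41$ and let $T$ be large. In each item, every policy has at least the stated expected regret on some law satisfying Assumptions 1 and 2.

1. $\Omega(T^\rho)$, with constant inventory and observed lost sales.
2. For $n\ge2$: $\Omega(T^{\frac n{n+2}}/\log T)$, with sales only and a known nondecreasing inventory sequence in $[\frac12,1]$.
3. For $n\ge2$: $\Omega(T^{\frac{n-1}{n+1}})$, with constant inventory and observed lost sales.

In items 2 and 3, every realized $d_i$ is affine, nonincreasing in $p_i$, and nondecreasing in the other prices.

*Proof sketch.* Item 1 adapts the standard bump argument. For item 2, the inventory rises through about $1/s$ levels. At each level we hide a revenue bump of height about $s^2$ at one of about $s^{-n}$ prices. The bump comes from perturbing only those demand hyperplanes that pass within $s$ of that price and level. Lower inventories reveal almost nothing about it, so the search restarts at each level. One search takes about $s^{-n-1}$ periods, and we take $s\asymp T^{-1/(n+2)}$. Appendix A.5 gives the full proof.

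**Remark (The Order of Inventories).** Suppose that each product's inventory is nonincreasing and at least $\frac12$. Every earlier period then reveals the current probes of case (a), so we can set all bands to $0$. Base scales are at least $1/24$, so the proof of Lemma 4 applies with $\kappa=3$. Taking $\nu=(n+1)/2$ attains the rate of $\mathcal R_T^{\rm obs}$ from sales alone. For three products with affine demand, the same inventory levels therefore force regret $\tilde\Omega(T^{3/5})$ in increasing order and permit $\tilde O(\sqrt T)$ in decreasing order.

## 6 Discussions

**Extensions to Contextual Pricing.** Suppose that demand also depends on a revealed adversarial feature in $[0,1]^{n'}$, and that the assumptions hold jointly in price and feature. The proof of Theorem 2 applies with cells in $[0,1]^{n+n'}$, and gives the same bounds with $n+n'$ in place of $n$. We do not claim that these bounds are always tight.

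**Arbitrary Noise with Three or More Products.** Without Assumption 2, our bounds place the exponent between $\max\{\rho,\frac n{n+2}\}$ and $\max\{\rho,1-\frac1n\}$. They agree when $(m-1)(n-2)\le2$, and always when $n\le2$. The other cases remain open.

**Scope of the Model.** Assumption 1 excludes demand that jumps between integer values. Our constants and running time are exponential in $n$. The hard instances have nearly flat revenue over a region of prices, so the threshold may differ if revenue is assumed strongly concave.

## 7 Conclusions

We determined the minimax regret of pricing under adversarial inventory for smooth random demand with Lipschitz CDFs, both with and without observed lost sales. For one or two products, the message of [1] holds for arbitrary smooth demand and arbitrary noise. From three products on it can fail, even for linear demand. The condition $\frac1m+\frac1n<\frac12$ identifies exactly when recording lost sales improves the regret exponent.

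# Appendix

## A Proof Details

### A.1 Proof of Lemma 1

**Part 1.** Let $s'$ be the smallest scale of a probe for $\gamma$. Then $s'<2s_0$, even when the base probe is the only probe. The signed sum of the probes telescopes to
$$\varrho_{s'}(u)-\varrho_{s'}(\gamma-u)+\gamma-u\qquad\text{or, in case (c),}\qquad \varrho_{s'}(u)-\varrho_{s'}(u-\gamma).$$
Replacing $\varrho_{s'}(x)$ by $x^+$ turns either expression into $c_\gamma(u)$. Also,
$$0\le x^+-\varrho_s(x)\le2s\,\mathbb 1[0<x<2s].\tag{2}$$
The expected error is therefore at most $4s'L(2s')^\alpha\le32L\Delta$.

**Part 2.** Each derivative of $\chi$ turns one convolution with a uniform density into a difference quotient of step $1/(k+1)$. Hence $|\chi^{(j)}|\le(4k)^j$ for $j\le k$.

For $j\ge1$, we have $(x\chi)^{(j)}=x\chi^{(j)}+j\chi^{(j-1)}$, and $\chi^{(j)}$ is supported in $[1,2]$. This gives $|\varrho_s^{(j)}|\le3s(4k/s)^j$, which implies the bound for every probe when $j\ge1$.

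For $j=0$, recall that $0\le\omega_s\le4s$. By (2), a base probe is bounded by $\gamma+2S\le8S$.

Floor and ceiling probes are supported on intervals of length $3s$. In cases (a) and (b), we have $3S\le\gamma<6S$, and the base probe equals $0$ for $u\le S$ and $\gamma$ for $u\ge\gamma-S$. In case (c), it equals $0$ for $u\le1$ and $\gamma$ for $u\ge3$.

**Part 3.** In case (c), all probes and hit indicators vanish on $(-\infty,0]$, which suffices.

In cases (a) and (b), let $\gamma$ be the current inventory of the product and $\gamma'$ its inventory in period $\tau$. It suffices that the probe and its hit indicator are constant on $(-\infty,0]$ and on $[\gamma',\infty)$.

- For a floor probe, both vanish outside $(s/2,5s)$, and $\gamma'\ge6s$.
- For a ceiling probe, both vanish outside $(\gamma-5s,\gamma-s/2)$. Here $\gamma\ge6s$, and the common band gives $\gamma'>\gamma-s/2$.
- A base probe is constant below $S$ and above $\gamma-S$, and the common band gives $\gamma'>\gamma-S/2$. ∎

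### A.2 Proof of Lemma 2

Let $J$ be the interval from Lemma 1(2). For $1\le j\le k$ and $\|e\|_\infty\le1$, Faà di Bruno's formula gives
$$\frac{|\partial_e^j(\psi\circ d_i)|}{j!}\le\sum_{l=1}^j\frac{|\psi^{(l)}(d_i)|}{l!}\sum_{\substack{j_1+\dots+j_l=j\\ j_1,\dots,j_l\ge1}}\ \prod_{b=1}^l\frac{|\partial_e^{j_b}d_i|}{j_b!}\le8sL^j\sum_{l=1}^j\binom{j-1}{l-1}\Big(\frac{4k}s\Big)^l\mathbb 1[d_i\in J].$$
The right side is at most $8s(8kL/s)^j\,\mathbb 1[d_i\in J]$. It is bounded, so we may differentiate under the expectation:
$$|\partial_e^j\mu_\psi|/j!\le32Ls^{1+\alpha}(8kL/s)^j.$$

If $s\ge s_0$, take the Taylor polynomial of degree $k-1$ at the center of $Q$. By (1), its error is at most $32Ls^{1+\alpha}(8kLh_s/s)^k\le32L\Delta$.

If $s<s_0$, take the Taylor polynomial of degree $0$. Its error is at most $32Ls^\alpha s_0\le32L\Delta$.

Under the product arcsine measure, the Chebyshev products are orthogonal with squared norms at least $2^{-n}$. So a polynomial $P=\langle\theta,\phi\rangle$ satisfies $\|\theta\|\le(2k)^{n/2}\sup_Q|P|$. ∎

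### A.3 Proof of Lemma 3

Fix a product, a probe of some inventory in $\{\frac1T,\dots,1\}$, and a cell $Q$. There are $T^{O(1)}$ such choices. Whether a period enters the data set is decided before its demand is drawn. By Lemma 1(3), the retained $Y_\tau$ have conditional means $\mu_\psi(p_\tau)$. Let
$$q^-:=\sup_{p\in Q}\Pr[\psi(d_i(p))\ne0].$$

**The estimate $\hat q$.** For a floor or ceiling probe, $s\ge s_0$, so $d_i$ varies by at most $Lh_s\le s/8$ on $Q$. The conditional hit probability $\pi_\tau$ therefore lies in $[q^-,q^+]$.

The processes $\exp(H-2\sum\pi_\tau)$ and $\exp(\frac12\sum\pi_\tau-H)$ are supermartingales. By Ville's inequality, outside an event of probability $2e^{-\iota}$, we have $H\le2Nq^++\iota$ and $Nq^-\le2(H+\iota)$ at all times. Hence
$$q^-\le\hat q\le4q^++8\iota/(N+1).\tag{3}$$
For a base probe, (3) is trivial.

**The noise.** Let $\eta_\tau:=Y_\tau-\mu_\psi(p_\tau)$ and $Z:=\sum_\tau\phi(p_\tau)\eta_\tau$. We have $|\eta_\tau|\le16s$, and its conditional variance is at most $64s^2q^-$.

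Recall that $e^x\le1+x+x^2$ for $|x|\le1$. For fixed $\|u\|\le1$, the exponential of
$$F(u):=\frac{\langle u,Z\rangle}{16s}-q^-u^\top Vu$$
is therefore a supermartingale. The function $F$ is $3T$-Lipschitz on the unit ball, which has a $\frac1{3T}$-net of size at most $(7T)^{k^n}$. So, outside an event of probability $(7T)^{k^n}e^{-\iota}$, we have $F\le\iota+1$ on the whole ball at all times.

If $Z\ne0$, choose $u=W^{-1}Z/(\sqrt{\hat q}\,\|Z\|_{W^{-1}})$. Then $\hat q\,u^\top Wu=1$. This gives $\|u\|\le1$ and, by (3), $q^-u^\top Vu\le1$. Thus
$$\|Z\|_{W^{-1}}\le16s\sqrt{\hat q}\,(\iota+2).$$
For large $C_1$, all these failure probabilities add up to at most $\delta$.

**The error.** Take $\theta$ from Lemma 2, and let $b_\tau:=\mu_\psi(p_\tau)-\langle\theta,\phi(p_\tau)\rangle$. Then
$$\hat\mu_\psi(p)-\langle\theta,\phi(p)\rangle=\phi(p)^\top W^{-1}\Big(Z+\sum_\tau\phi(p_\tau)b_\tau-\theta/\hat q\Big).$$
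Since $W\succeq V$, the middle term has $W^{-1}$-norm at most $(\sum b_\tau^2)^{1/2}\le32L\Delta\sqrt N$.

Since $W^{-1}\preceq\hat qI$ and $|\mu_\psi|\le8s\hat q$ on $Q$, the last term contributes at most
$$\|\phi(p)\|_{W^{-1}}\frac{\|\theta\|}{\sqrt{\hat q}}\le(2k)^{n/2}\big(8s\sqrt{\hat q}\,\|\phi(p)\|_{W^{-1}}+32L\Delta\big).$$
Adding the approximation error $32L\Delta$ at $p$ gives a total of at most $w_\psi(p)$ when $C_2$ is large. ∎

### A.4 Proof of Lemma 4

Fix a product and a scale $s$. A *group* $g$ is a label together with a cell. Let $T_g$ count the periods that use this label and post a price in this cell. Then $\sum_gT_g\le2T$. Let $q_g$ be the largest $q^+$ in this cell among probes with this label.

We use the elliptical potential lemma [9, Lemma 11]: if $x_1,\dots,x_J\in\mathbb R^D$ have norm at most $1$, then
$$\sum_{j\le J}x_j^\top\Big(I+\sum_{l<j}x_lx_l^\top\Big)^{-1}x_j\le2D\log(1+J).$$
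In the $j$-th period of a group, $N=j-1$ and $W\succeq V+I$. By Cauchy–Schwarz and (3), the widths of the group add up to
$$\tilde O\big(s\sqrt{q_gT_g}+s+\Delta T_g\big).\tag{4}$$

For a ceiling group, the term $s$ can be dropped. This is clear if $q_gT_g\ge1$. Otherwise, $e_t(\psi)\le\mu_\psi(p_t)\le4sq_g$, so the errors add up to at most $4sq_gT_g\le4s\sqrt{q_gT_g}$.

Each cell has at most one floor label. It has at most six base labels, since in cases (a) and (b) a base probe of scale $s$ requires $3s\le\gamma<6s$. Summing (4) with Cauchy–Schwarz gives
$$\tilde O\Big(s\sqrt{T\textstyle\sum_gq_g}+sM_s+T\Delta\Big).$$

In cases (a) and (b), the ceiling group with band $b$ and cell center $z$ satisfies
$$q_g\le\Pr\big[bs/2-6s<d_i(z)<(b+1)s/2\big].$$
Each real number lies in at most 13 of these intervals. Hence $\sum_gq_g\le20M_s$.

In case (c), each cell has at most three labels, and each has $q_g\le6Ls$. Hence $\sum_gq_g\le18LsM_s$. ∎

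### A.5 Proof of Theorem 3

In this proof, $C$ denotes constants that do not depend on $T$. The demands of different products are independent. For an integer $K\ge2$, define
$$y_j:=\tfrac12+\tfrac j{2K},\qquad\mathcal A:=\{y_1,\dots,y_K\}^n,\qquad E_a:=\{p:\|p-a\|_\infty<\tfrac1{4K}\}\quad(a\in\mathcal A).$$
We use two tools.

**Testing.** Let $\mathbb P_0$ and at least two alternatives $\mathbb P_a$ be laws of the history up to the end of a block $I$ of periods. Suppose that the sets $E_a$ are disjoint, and that $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$ has average at most $\frac18$ over $a$. Then
$$\operatorname{avg}_a\mathbb E_a\,\#\{t\in I:p_t\notin E_a\}\ge|I|/4.\tag{5}$$
Indeed, under $\mathbb P_0$ the fraction of periods with $p_t\in E_a$ has average at most $\frac12$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $\frac14$.

**Flat revenue.** Let $G_\gamma(x):=\int_{-\infty}^xc_\gamma(u)\,du$. It equals $0$ for $x\le0$ and $\gamma x-\gamma^2/2$ for $x\ge\gamma$. If $B$ is uniform on $[b,40]$ and independent of $X$, then for $z\ge0$,
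$$z\,\mathbb E[c_\gamma(X-Bz)]=\frac{\mathbb E[G_\gamma(X-bz)-G_\gamma(X-40z)]}{40-b}.\tag{6}$$

Let $\Gamma$ have density $x^2e^{-x}/2$ on $(0,\infty)$, and let $B$ be independent of $\Gamma$ and uniform on $[0,40]$. We call the law of $d_i(p)=15-\Gamma-Bp_i$ the *plateau law*. By (6), its revenue is at most $R_\gamma:=\mathbb E[G_\gamma(15-\Gamma)]/40$, with equality for $p_i\ge\frac38$.

#### Item 1

All inventories equal $1$, and products $2,\dots,n$ follow the plateau law. Under alternative $a$,
$$d_1(p)=15-\Gamma-Bp_1(1-\beta_a(p)),\qquad0\le\beta_a\le\tfrac14.$$
The null has $\beta\equiv0$. By (6), product 1 earns at most $R_1/(1-\beta_a(p))$, with equality for $p_1\ge\frac12$. All demand densities are at most $1$, so Assumption 2 holds.

Given $B$, the alternative shifts demand upward by some $x\le40\beta_a(p)$. Use $\log(1+y)\ge y-y^2/2$ and $\mathbb E\Gamma^{-1}=\mathbb E\Gamma^{-2}=\frac12$. The shift then has divergence
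$$\mathbb E[x-2\log(1+x/\Gamma)]\le x^2/2.$$
So one period contributes at most $800\beta_a(p)^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$.

For finite $m$, take $K=\lceil T^{1/(2m+n)}\rceil$ and $\beta_a(p)=\epsilon K^{-m}\beta^\circ(4K(p-a))$. Here $\beta^\circ\in C_c^\infty((-1,1)^n)$ and $0\le\beta^\circ\le1=\beta^\circ(0)$. For a small constant $\epsilon$, Assumption 1 holds with $L=41$, and the average divergence is at most $800\epsilon^2TK^{-2m-n}\le\frac18$. A price outside $E_a$ loses at least $R_1\epsilon K^{-m}$. So (5) gives $\Omega(T^\rho)$.

For $m=\infty$, use the two alternatives $\beta_1=\epsilon p_1/\sqrt T$ and $\beta_2=\epsilon(1-p_1)/\sqrt T$. Take $E_1=\{p_1>\frac34\}$ and let $E_2$ be its complement. Assumption 1 again holds, and each divergence is at most $800\epsilon^2$. A price outside $E_a$ loses at least $R_1\epsilon/(4\sqrt T)$. So (5) gives $\Omega(\sqrt T)$.

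#### Item 2

**Step 1: The base law.** With probability $\frac12$, product $i$ follows the plateau law. Otherwise $d_i(p)=A+\langle v,p\rangle$, where $(A,v)$ is uniform on the box
$$A\in[2,10],\qquad -v_i\in[\tfrac12,40],\qquad v_j\in[0,\tfrac1{n-1}]\quad(j\ne i).$$
In both components the slope vector has $\ell_1$-norm at most $41$. By (6), the second component earns at most
$$\frac\gamma{39.5}\Big(6-\frac\gamma2+\frac{\sum_{j\ne i}p_j}{2(n-1)}-\frac{p_i}2\Big),$$
with equality for $p_i\ge\frac12$. If all products have the same inventory, the price terms cancel in the sum over $i$. Every price in $[\frac12,1]^n$ is then optimal.

Let $f_0(p,y)$ be the density of $d_1(p)$. It is at most $1$. For $y\in[-5,11]$ and $B\le3$, we have $15-y-Bp_1\in[1,20]$. The plateau component therefore gives a constant $c_0>0$ with $f_0(p,y)\ge2c_0$ for all $p$ and all $y\in[-5,11]$.

**Step 2: A localized perturbation.** Choose $\zeta\in C_c^\infty((-1,1))$ such that $\varphi:=\zeta^{(n+3)}$ has $\varphi(0)=1$. Choose a smooth probability density $g$ with compact support in $(-7,-6)\times(0,\frac1{n-1})^{n-1}$. For $j=0,1,2$, define
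$$\Phi_j(\xi,\eta):=\int\varphi^{(j)}(\eta-\langle v,\xi\rangle)\,g(v)\,dv.$$

These functions are bounded. Integrating by parts $n+3$ times in the coordinate where $|\xi_i|$ is largest gives $|\Phi_j|\le C(1+\|\xi\|_\infty)^{-n-3}$. Moreover, $\Phi_j=0$ when $|\eta|>1+8\|\xi\|_\infty$. Hence
$$|\Phi_j(\xi,\eta)|\le C(1+\|\xi\|_\infty)^{-n-1}(1+|\eta|)^{-2}.\tag{7}$$

Let $s:=1/(2\Lambda K)$, where $\Lambda\ge2$ is a constant chosen in Step 3. A *pattern* is a tuple $\mathbf a\in(\mathcal A\cup\{\varnothing\})^K$. It adds to the law of product 1's coefficients $(A,v)$ the signed density
$$-\epsilon\sum_{j:\,a_j\ne\varnothing}\varphi''\Big(\frac{A+\langle v,a_j\rangle-y_j}s\Big)g(v).\tag{8}$$
This has integral zero. On its support, $A\in[\frac14+3-1,\ \frac54+7]\subset[2,10]$, so the support lies inside the box. The resulting density of $d_1(p)$ is
$$f_{\mathbf a}(p,y)=f_0(p,y)-\epsilon\sum_{j:\,a_j\ne\varnothing}\Phi_2\Big(\frac{p-a_j}s,\frac{y-y_j}s\Big).$$

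The correction vanishes outside $[-5,11]$, and by (7) it is at most $C\epsilon$ in absolute value. For small $\epsilon$, every $f_{\mathbf a}(p,\cdot)$ is therefore a probability density that is at most $2$ everywhere and at least $c_0$ on $[-5,11]$.

Feedback and regret depend on product 1 only through these densities, so both are defined for every pattern. Step 5 shows that most patterns also define a nonnegative law of $(A,v)$.

**Step 3: The revenue gap.** Take $K=\lceil T^{1/(n+2)}\rceil$. Use $K$ phases of $\lfloor T/K\rfloor$ periods each, with all inventories equal to $y_l$ in phase $l$. Any remaining periods have inventory $1$.

Two integrations by parts show that a pattern in $\mathcal A^K$ changes the revenue in phase $l$ by
$$p_1\epsilon s^2\sum_j\Big[\Phi_0\Big(\frac{p-a_j}s,\Lambda(l-j)\Big)-\Phi_0\Big(\frac{p-a_j}s,-\frac{y_j}s\Big)\Big].$$
The term $\Phi_0(\frac{p-a_l}s,0)$ equals $1$ at $p=a_l$. By (7), it is at most $C\Lambda^{-n-1}$ outside $E_{a_l}$. Since $y_j/s\ge\Lambda j$, all other terms together are at most $C\Lambda^{-2}$ in absolute value.

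These two constants do not depend on $\Lambda$, so we can fix $\Lambda$ such that both bounds are at most $\frac1{10}$. The price $a_l$ then gains at least $0.45\,\epsilon s^2$ over the base optimum, while any price outside $E_{a_l}$ gains at most $0.2\,\epsilon s^2$. Such a price therefore has regret at least $\epsilon s^2/4$.

**Step 4: Information.** Fix $l$ and all entries of the pattern except $a_l$. Compare $a_l=\varnothing$ with $a_l=a$. Consider a period in phase $j\le l$ with price $p$, and put $\xi=(p-a)/s$ and $\eta=-\Lambda(l-j)$.

The sale of product 1 is a function of $\min\{d_1(p),y_j\}$. This variable has a density below $y_j$ and an atom of mass at least $c_0$ at $y_j$. Bounding KL by $\chi^2$, the period contributes at most
$$\frac{\epsilon^2}{c_0}\Big[s\int_{-\infty}^\eta\Phi_2(\xi,x)^2dx+s^2\Phi_1(\xi,\eta)^2\Big]\le\frac{C\epsilon^2s}{(1+\|\xi\|_\infty)^{2n+2}(1+l-j)^3}.$$

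For every $p$, the sum over $a\in\mathcal A$ of $(1+\|\xi\|_\infty)^{-2n-2}$ is at most $C$. The sum of $(1+l-j)^{-3}$ over $j\le l$ is also bounded. By the chain rule, the average divergence through the end of phase $l$ is at most
$$C\epsilon^2s\,(T/K)\,K^{-n}\le C\epsilon^2.$$

Now draw $a_1,\dots,a_K$ independently and uniformly from $\mathcal A$. For small $\epsilon$, apply (5) in each phase, conditionally on the other entries. With Step 3, the average expected regret is at least
$$K\lfloor T/K\rfloor\,\epsilon s^2/16=\Omega\big(\epsilon T^{\frac n{n+2}}\big).\tag{9}$$

**Step 5: Nonnegativity.** Fix $(A,v)\in[2,10]\times\operatorname{supp}g$. Moving the first coordinate of $a_j$ by one grid step changes $\langle v,a_j\rangle$ by at least $6\Lambda s$. So each event
$$|A+\langle v,a_j\rangle-y_j|\le2s$$
has probability at most $1/K$. These events are independent over $j$. The probability that at least $\ell$ of them occur is thus at most $\binom K\ell K^{-\ell}\le1/\ell!$.

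The set $[2,10]\times\operatorname{supp}g$ has an $s$-net in $\ell_1$ with $O(s^{-n-1})=O(T)$ points. Moving to the nearest net point changes $A+\langle v,a_j\rangle$ by at most $s$. Take $\ell=\lceil\log T\rceil$. For large $T$, a union bound shows that with probability at least $1-1/T$, fewer than $\ell$ terms of (8) are nonzero at every point.

Choose $\epsilon=c/\log T$ with a small constant $c$. On this event, (8) is smaller in absolute value than the constant density that the base law places on the box. The pattern then defines a probability law on affine demand functions. This law satisfies both assumptions and has slopes of the required signs.

The other patterns contribute at most $nT\cdot\frac1T=n$ to (9). So some valid law has expected regret $\Omega(T^{\frac n{n+2}}/\log T)$.

#### Item 3

Use the same construction with $K=\lceil T^{1/(n+1)}\rceil$ and constant inventory $y_1$. Restrict to patterns whose only nonempty entry is $a_1$. For a small constant $\epsilon$, each such pattern defines a valid law. As in Step 3, a price outside $E_{a_1}$ loses at least $\epsilon s^2/4$.

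Even if $d_1(p)$ is fully observed, one period contributes divergence at most
$$\frac{\epsilon^2s}{c_0}\int_{\mathbb R}\Phi_2(\xi,x)^2dx\le C\epsilon^2s\,(1+\|\xi\|_\infty)^{-2n-2}.$$
The average divergence over $T$ periods is at most $C\epsilon^2sTK^{-n}\le\frac18$. By (5), some pattern has expected regret $\Omega(Ts^2)=\Omega(T^{\frac{n-1}{n+1}})$. ∎
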